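# Sharp bounds for partial interventions under the longitudinal front-door criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longitudinal front-door criterion identifies the mean outcome when the exposure is set at every visit, despite unmeasured exposure–outcome confounding. Many interventions set less: they might give a first dose and leave later exposures to the subject. We ask what the criterion reveals about such partial interventions. We characterize the identified set for any number of visits and for discrete or continuous mediators, and give closed-form bounds that are sharp for rare outcomes. Our main result determines how far the sharp bounds improve on the no-assumption bounds. Among subjects whose exposure is overridden, the improvement is $\exp\{-I+O(1+\sqrt I)\}$, where $I$ is the Kullback–Leibler radius of the mediator distributions that the remaining free exposures can produce. This holds uniformly in the number of visits, provided that outcome risks are bounded away from zero and one and that the direct influence of past exposures on the mediator is bounded and fades. The information supplied by the criterion thus typically decays exponentially in the number of visits left free. As a by-product, we show that the model has no testable implications.

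*Keywords:* front-door adjustment; longitudinal data; natural value of treatment; partial identification; unmeasured confounders

## 1 Introduction

The front-door criterion of Pearl (1995) recovers a causal effect from confounded data by passing through an unconfounded mediator. Sjölander and Bellocco (2013) extended it to time-varying exposures. Breum et al. (2025) derived efficient estimators of the resulting F-functional, with multi-dose vaccination and infant peanut consumption as examples. In this work the intervention fixes the exposure at every visit. A public health programme often does less. It may deliver the first vaccine dose, or introduce peanuts in the first year, and leave the rest to the family.

Without unmeasured confounding, interventions that leave some exposures at their natural values are identified by an extension of the g-formula (Young et al., 2014; Díaz et al., 2023). Under the front-door criterion they generally are not. An early exposure affects later ones and shares a confounder with them, which creates a hedge in the sense of Shpitser and Pearl (2006). This does not say how much is lost. Since every fully specified regime is identified, one might expect the value of a partial intervention to lie between the best and the worst of them. We show that it need not.

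For discrete variables, sharp bounds can in principle be found by linear or polynomial programming (Balke and Pearl, 1997; Sachs et al., 2023; Duarte et al., 2024). Shridharan and Iyengar (2023) simplified these programs for quasi-Markovian graphs, and Bellot (2026) characterized when one linear program suffices. Such methods treat one finite problem at a time, and do not describe how the bounds change as visits accumulate. In the longitudinal setting, Alvarez and Ferrando (2026) bounded the value of dynamic regimes but excluded persistent confounders. Shahn (2026) bounded the value of an oracle strategy that knows the potential outcomes. Our extremal subjects resemble such an oracle, except that they cannot foresee the noise in the mediator.

We show that the value of the front-door assumptions for a partial intervention is governed by one quantity, which depends on the mediator densities and the regime. The proofs borrow from channel coding. For a memoryless mediator this quantity is the zero-rate sphere-packing exponent of Shannon et al. (1967), studied as *umlaut information* by Girardi et al. (2025). Our extremal models use Gallager's (1968) list-decoding bound, and the converse uses a change of measure in the manner of Haroutunian (1977). The main new step is a variance bound that allows both memory and feedback, and gives an error term free of the number of visits.

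Section 2 sets out the model, and Section 3 represents the identified set. Section 4 contains the main result, which Section 5 illustrates with an exactly solvable example. Section 6 concludes. The proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Set-up and notation

We observe $O=(W,A_0,M_0,\dots,A_T,M_T,Y)\sim P$. The exposures $A_t$ and the outcome $Y$ are binary. The baseline covariates $W$ and the mediators $M_t$ are Euclidean vectors. We include $W$ in every mediator history, so that $\bar M_t=(W,M_0,\dots,M_t)$ and $\bar M_{-1}=W$. A bar without a subscript denotes a complete history.

Let $\pi_t(a_t\mid\bar a_{t-1},\bar m_{t-1})$ and $g_t(m_t\mid\bar a_t,\bar m_{t-1})$ be the conditional densities of $A_t$ and $M_t$, and let $Q_Y(\bar a,\bar m)=P(Y=1\mid\bar a,\bar m)$. Integrals are taken against the dominating measures of the mediators and the distribution of $W$.

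**Assumption 1 (Front-door model).** The data are generated by
$$A_t=f_t(U,\bar A_{t-1},\bar M_{t-1}),\qquad M_t=f^M_t(\zeta_t,\bar A_t,\bar M_{t-1}),\qquad Y=f^Y(U,\bar M),$$
where $\zeta_0,\dots,\zeta_T$ and $(U,W)$ are mutually independent.

This is the structural model for Figure 1(b) of Breum et al. (2025). The unmeasured $U$ takes values in any standard Borel space, and absorbs the errors of the exposures and the outcome. We call such a model *compatible* if it generates $P$.

**Assumption 2 (Positivity).** All $\pi_t$ and $g_t$ are strictly positive.

The observed density is the product of
$$K(\bar a,y\mid\bar m)=p(y\mid\bar a,\bar m)\prod_{t=0}^T\pi_t(a_t\mid\bar a_{t-1},\bar m_{t-1})\quad\text{and}\quad G(\bar m\mid\bar a)=\prod_{t=0}^Tg_t(m_t\mid\bar a_t,\bar m_{t-1}).$$
In this notation, the F-functional for a static exposure path $\bar b$ is $\int\sum_{\bar a}K(\bar a,1\mid\bar m)\,G(\bar m\mid\bar b)$.

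### 2.2 Partial interventions

A regime $\delta$ consists of functions $\delta_t(a,\bar m_{t-1})\in\{0,1\}$. At visit $t$, the natural exposure $a$ is computed from $f_t$ and the history actually received. The subject then receives $\delta_t(a,\bar m_{t-1})$. The target is the resulting mean outcome $\theta=\mathbb E(Y^\delta)$.

Write $\mathcal B_t=\{\delta_t(0,\bar m_{t-1}),\delta_t(1,\bar m_{t-1})\}$, and call visit $t$ *free* if this set has two elements. Static and dynamic regimes have no free visits. The *first-dose regime* sets $A_0=1$ and leaves all later exposures alone. Another example enforces exposure only while a biomarker is below a threshold.

Let $\tau$ be the first visit at which $\delta_t(A_t,\bar M_{t-1})\ne A_t$ in the observed data, with $\tau=\infty$ if there is none. We call it the *first override*, and write $Z=(\tau,\bar A_\tau,\bar M_{\tau-1})$ for the history at that moment. Since $Y^\delta=Y$ when $\tau=\infty$, the no-assumption bounds (Manski, 1990) are
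$$\theta^0_-=\mathbb E\{Y\,1(\tau=\infty)\},\qquad\theta^0_+=\theta^0_-+P(\tau\le T).$$
The sharp bounds $\theta_-$ and $\theta_+$ are the infimum and supremum of $\theta$ over compatible models.

## 3 Representation of the identified set

Hold the mediators at $\bar m$. A subject then has a natural exposure path $\bar a$, and a path $\bar b$ received under $\delta$. Let $\mathcal B(\bar a,\bar m)$ be the set of paths with $b_t=\delta_t(a_t,\bar m_{t-1})$ up to and including the first override along $(\bar a,\bar m)$, and with $b_t\in\mathcal B_t$ afterwards.

An *admissible coupling* is a product of conditional probabilities
$$\rho(\bar a,\bar b,y\mid\bar m)=\rho_Y(y\mid\bar a,\bar b,\bar m)\prod_{t=0}^T\rho_t(a_t,b_t\mid\bar a_{t-1},\bar b_{t-1},\bar m_{t-1})\tag{1}$$
that is supported on $\bar b\in\mathcal B(\bar a,\bar m)$ and satisfies $\sum_{\bar b}\rho=K$ almost everywhere.

**Theorem 1 (Identified set).** Under Assumptions 1–2, the identified set for $\theta$ is the interval of values
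$$\int\sum_{\bar a,\bar b}\rho(\bar a,\bar b,1\mid\bar m)\,G(\bar m\mid\bar b)\tag{2}$$
attained by admissible couplings.

*Proof.* See Section S1.1.

The factorization (1) says only that the marginal of $(\bar a_t,\bar b_t)$ is a function of $\bar m_{t-1}$. This constraint is linear, as in the sequence form of a game (Koller et al., 1996). With finitely valued variables, (2) therefore gives a linear program whose number of unknowns is at most the square of the number of observed cells.

**Corollary 1 (No testable implications).** Every distribution satisfying Assumption 2 has a compatible model, even one in which no exposure directly affects a later exposure.

Breum et al. (2025) suggest searching for Verma or other constraints with which to check their assumptions. By Corollary 1, any such constraint requires additional variables or additional restrictions.

**Corollary 2 (Closed-form bounds).** Under Assumptions 1–2,
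$$\int\sum_{\bar a}K(\bar a,1\mid\bar m)\min_{\bar b\in\mathcal B(\bar a,\bar m)}G(\bar m\mid\bar b)\ \le\ \theta\ \le\ \int\sum_{\bar a}K(\bar a,1\mid\bar m)\max_{\bar b\in\mathcal B(\bar a,\bar m)}G(\bar m\mid\bar b).$$
Both bounds are sharp if at most $k$ free visits follow the first override and $Q_Y\le2^{-k}$.

These are F-functionals with the optimization *inside* the integral. This is why they can exceed the range of the fully specified regimes.

## 4 The information in the front-door criterion

### 4.1 The radius of the mediator distributions

Fix a first-override history $z$. The exposures received through visit $\tau$ are $(\bar a_{\tau-1},1-a_\tau)$, and given $z$ we reset $\mathcal B_\tau=\{1-a_\tau\}$. A *continuation* $d$ is a sequence of measurable choices $d_t(\bar m_{t-1})\in\mathcal B_t$ for $t\ge\tau$. It gives the remaining mediators $m=(m_\tau,\dots,m_T)$ the density $G_d(m)=\prod_{t\ge\tau}g_t$, evaluated at the exposures it chooses. Define
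$$I(z)=\inf_\nu\sup_d\mathrm{KL}(\nu\,\|\,G_d),\tag{3}$$
where $\nu$ ranges over densities for $m$. This radius involves neither the propensity scores nor the outcome regression.

**Assumption 3 (Regularity).** There are constants $\kappa>0$ and $L<\infty$ such that:

(i) $\kappa\le Q_Y\le1-\kappa$;

(ii) for all $s$ and $\bar m$, and all $\bar a,\bar a'$ that agree at every visit after $s$,
$$\sum_{t=s}^T\left|\log\frac{g_t(m_t\mid\bar a_t,\bar m_{t-1})}{g_t(m_t\mid\bar a'_t,\bar m_{t-1})}\right|\le L.$$

For fixed $T$, part (ii) only asks for bounded density ratios. It holds uniformly in $T$ when the direct influence of old exposures fades. For example, in a logistic mediator model with coefficient $\beta_j$ on $A_{t-j}$, one may take $L=\sum_j(j+1)|\beta_j|$, whatever function of past mediators is added to the linear predictor.

### 4.2 Main result

**Theorem 2 (Distance from the no-assumption bounds).** Suppose Assumptions 1–3 hold, and write $I=I(Z)$.

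(i) We have $\theta_+-\theta_-\le\mathbb E\{1(\tau\le T)\sqrt{2I}\}$. Moreover, $\theta$ is point identified if and only if $I=0$ almost surely on $\{\tau\le T\}$.

(ii) There is a constant $C$, depending only on $\kappa$ and $L$, such that both $\Gamma=\theta_--\theta^0_-$ and $\Gamma=\theta^0_+-\theta_+$ satisfy
$$\mathbb E\left\{1(\tau\le T)\,e^{-I-C(1+\sqrt I)}\right\}\ \le\ \Gamma\ \le\ \mathbb E\left\{1(\tau\le T)\,e^{-I+C(1+\sqrt I)}\right\}.$$

*Proof.* See Sections S1.2 and S1.3.

The theorem needs no stationarity or Markov assumption. Consider any sequence of studies with common $\kappa$ and $L$. The sharp bounds approach the no-assumption bounds if and only if $P(\tau\le T,\ I\le x)\to0$ for every $x$. Section 5 shows that the order $\sqrt I$ of the error term cannot be improved.

### 4.3 Computing the radius

**Proposition 1.** Suppose Assumptions 2 and 3(ii) hold. Write $g_t^0$ and $g_t^1$ for the mediator densities at $a_t=0$ and $a_t=1$, with the rest of the history fixed.

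(i) If at least $k$ free visits follow $z$ along every path, and $-\log\int(g_t^0g_t^1)^{1/2}\ge h$ at each of them for every history, then $I(z)\ge hk$.

(ii) If $g_t$ depends on the exposure history only through $a_t$, then $I(z)=-\log\phi_\tau$, where $\phi_{T+1}=1$ and
$$\phi_t(\bar m_{t-1})=\min_{s\in\operatorname{conv}\mathcal B_t}\int(g_t^0)^{1-s}(g_t^1)^s\,\phi_{t+1}.$$

If the mediators also have no memory and the free visits are fixed, $I$ is the sum of the Chernoff informations of the free visits after $\tau$.

Part (i) shows how quickly identification is lost. Suppose the propensity scores are bounded away from zero and one, and enforce exposure at all but the last $k$ visits. For $k=0$ the mean outcome is point identified. If $k\to\infty$ and $T-k\to\infty$, with $\kappa$, $L$ and $h>0$ fixed, the sharp bounds tend to $[0,1]$. This happens even when $k/T\to0$.

The loss is not an artefact of allowing a very large confounder, or one that determines the exposures. Say that a model *has confounder* $U^*$ if $U$ consists of $U^*$ and separate errors for each exposure and the outcome, these errors being mutually independent and independent of $(U^*,W)$.

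**Proposition 2.** Suppose Assumptions 1–3 hold.

(i) Let $\delta$ be the first-dose regime. Suppose some compatible model has a $k$-valued confounder $U^*$ with $\kappa\le P(Y=1\mid U^*,\bar M)\le1-\kappa$. For each $\epsilon\in(0,1)$ there is $C'=C'(\epsilon,\kappa,L)$ such that compatible models with at most $C'k$ confounder values come within $C'\,\mathbb E\{1(\tau\le T)e^{-(1-\epsilon)I}\}$ of either no-assumption bound.

(ii) If $W$ and the mediators are finitely valued, requiring $0<P(A_t=1\mid U^*,\bar A_{t-1},\bar M_{t-1})<1$ does not change $\theta_-$ or $\theta_+$.

## 5 Illustration: a first dose with no apparent effect

Let the exposures be independent fair coins. Let the binary mediator $M_t$ equal $A_t$ with probability $p\in(1/2,1)$, independently across visits. Let $Y$ be Bernoulli$(q)$, with $0<q<1$, and independent of all other observed variables. Every static or dynamic regime then has identified value $q$.

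Let $\beta_T(q)$ be the power of the most powerful level-$q$ test of Binomial$(T,1/2)$ against Binomial$(T,p)$. Section S1.5 shows that for the first-dose regime
$$\theta_-=\frac{q+1-\beta_T(1-q)}2,\qquad\theta_+=\frac{q+\beta_T(q)}2.\tag{4}$$

| Later visits $T$ | 0 | 1 | 3 | 5 | 9 | 19 | No assumptions |
|---|---|---|---|---|---|---|---|
| $\theta_-$ | 0.500 | 0.375 | 0.328 | 0.302 | 0.274 | 0.254 | 0.250 |
| $\theta_+$ | 0.500 | 0.625 | 0.672 | 0.698 | 0.726 | 0.746 | 0.750 |

*Table 1: Sharp bounds for $p=3/4$ and $q=1/2$.*

For $q=1/2$ and odd $T$, a simple mechanism attains the upper bound. Half of the subjects have $Y=1$ exactly when most of $M_1,\dots,M_T$ equal one, and the other half exactly when most equal zero. Natural exposures ignore this distinction. An imposed first dose reveals it to the subject, who then chooses the suitable exposure at every later visit.

In this example $I=-(T/2)\log\{4p(1-p)\}$. With $\Phi$ the standard normal distribution function,
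$$\log(\theta^0_+-\theta_+)=-I+\tfrac12\Phi^{-1}(1-q)\sqrt T\,\log\frac p{1-p}+o(\sqrt T).\tag{5}$$
An error of order $\sqrt I$ therefore occurs whenever $q\ne1/2$.

## 6 Concluding remarks

The longitudinal front-door criterion identifies what any given exposure path would do on average. It places no restriction on how subjects behave once their exposure has been overridden, and that behaviour may be aligned with their individual responses to the mediator. Theorem 2 measures the resulting loss. Conclusions about a sustained regime should therefore not be carried over to a first-dose programme without further assumptions.

One sufficient assumption is that exposures have no direct effect on later exposures. It forces $b_t=\delta_t(a_t,\bar m_{t-1})$ in (2), and so identifies $\theta$. By Corollary 1, the observed data can never refute it. Weaker restrictions on behaviour can be imposed as constraints on $\rho$.

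The results have limitations. We have treated binary exposures and non-randomized regimes. The constant in Theorem 2 is large, so Theorem 1 and Corollary 2 are the appropriate tools for short studies. We have also not developed inference for the sharp bounds, which are in general non-smooth functionals of $P$.

# Supplementary Materials

## S1 Proofs

### S1.1 The identified set

*Proof of Theorem 1.* Take a compatible model. Since $\zeta_t$ is independent of the past, $f^M_t(\zeta_t,\bar a_t,\bar m_{t-1})$ has density $g_t$. By Assumption 2 this holds for every $\bar a_t$ and almost every $\bar m_{t-1}$. For fixed $\bar m$, put $Y[\bar m]=f^Y(U,\bar m)$ and define recursively
$$A_t[\bar m]=f_t(U,\bar A_{t-1}[\bar m],\bar m_{t-1}),\qquad B_t[\bar m]=\delta_t\{f_t(U,\bar B_{t-1}[\bar m],\bar m_{t-1}),\bar m_{t-1}\}.$$
Let $\rho$ be the joint distribution of these variables given $W=w$. The pair at visit $t$ depends on $\bar m$ only through $\bar m_{t-1}$, which gives (1). The two recursions have the same input up to the first override, which gives the support condition.

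Given $(U,W)$, the mediators have density $G(\bar m\mid\bar A[\bar m])$ without intervention and $G(\bar m\mid\bar B[\bar m])$ under $\delta$. The first fact shows that the observed density is $G(\bar m\mid\bar a)\sum_{\bar b}\rho$, so $\sum_{\bar b}\rho=K$. The second gives (2).

Conversely, let $\rho$ be admissible. Let $U$ consist of $T+2$ independent uniform variables, independent of $W$. Use them to draw $(A_t[\bar m],B_t[\bar m])$ from $\rho_t$, and $Y[\bar m]$ from $\rho_Y$, by inversion. The same uniforms are used for every $\bar m$.

Set $f^Y=Y[\bar m]$. Set $f_t(U,\bar x_{t-1},\bar m_{t-1})=A_t[\bar m]$ if $\bar x_{t-1}=\bar A_{t-1}[\bar m]$. Otherwise let $f_t$ be a value that $\delta_t$ maps to $B_t[\bar m]$. Generate the mediators from the $g_t$.

By induction, the two recursions above return the paths just drawn. The model is therefore compatible and has value (2). Mixtures of admissible couplings are admissible, so the values form an interval. ∎

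*Proof of Corollary 1.* Apply the construction to the coupling with marginal $K$ and $b_t=\delta_t(a_t,\bar m_{t-1})$ throughout. One may then take $f_t=A_t[\bar m]$ for every exposure history. ∎

*Proof of Corollary 2.* Validity is immediate from (2). For sharpness, draw $b_t$ by an independent fair coin at each free visit after the first override. Then $\bar b$ is uniform on $\mathcal B=\mathcal B(\bar a,\bar m)$. Put $\rho_Y(1\mid\bar a,\bar b,\bar m)=|\mathcal B|\,Q_Y\le1$ at one maximizer, or one minimizer, of $G(\bar m\mid\cdot)$ over $\mathcal B$, and zero elsewhere. ∎

### S1.2 A concentration property of the radius

Fix $z$. In this subsection integrals are over $m=(m_\tau,\dots,m_T)$. For $0<\alpha<1$, define $J_\alpha$ by
$$e^{-J_\alpha}=\inf_D\int S_D^{1/\alpha},\qquad S_D(m)=\mathbb E\{G_D(m)^\alpha\},\tag{S1}$$
where the infimum is over distributions of a random continuation $D$.

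**Lemma S1.** Let $c=120e^L$ and $0<\alpha\le1/c$. The infimum in (S1) is attained, and $0\le J_\alpha\le I\le(1+c\alpha)J_\alpha$. There is a density $\nu$ such that, for every continuation $d$,
$$\int\nu\,\{\log(\nu/G_d)-I\}_+\le2(c\alpha I+1/\alpha).$$

*Proof.* Write $J=J_\alpha$. By Assumption 3(ii), all the $G_d$ are within a constant factor of one another. This factor may depend on $T$, and is used only to ensure that the log-ratios below are bounded.

**Step 1: optimality.** The function $S_D$ is linear in $\lambda(\bar b\mid m)$, the probability that $D$ produces $\bar b$ along $m$. By the inversion argument of Section S1.1, the attainable $\lambda$ are exactly the probability vectors on allowed paths whose $\bar b_t$-marginals depend only on $\bar m_{t-1}$. They form a closed, bounded, convex subset of a finite product of $L^2(G_d)$ spaces, for any fixed $d$. The objective is convex and continuous on this set, so it has a minimizer $D$. A non-random continuation gives the value one, so $J\ge0$.

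For any density $\nu$, two applications of Jensen's inequality give
$$-J\ge\log\int\exp(\mathbb E\log G_D)\ge-\mathbb E\,\mathrm{KL}(\nu\|G_D).$$
Hence $J\le I$.

Define the density $\xi=e^JS_D^{1/\alpha}$. The derivative of the objective in the direction of any $d$ is nonnegative, so $\int S_D^{1/\alpha-1}(G_d^\alpha-S_D)\ge0$. Equivalently,
$$\int\xi^{1-\alpha}G_d^\alpha\ge e^{-\alpha J}.\tag{S2}$$

**Step 2: dynamic programming.** Factor $\xi=\prod_t\xi_t(m_t\mid\bar m_{t-1})$. Put $V_{T+1}=0$ and
$$V_t^+(\bar b_t,\bar m_{t-1})=-\frac1\alpha\log\int\xi_t^{1-\alpha}g_t^\alpha e^{-\alpha V_{t+1}},\qquad V_t(\bar b_{t-1},\bar m_{t-1})=\max_{b_t\in\mathcal B_t}V_t^+,$$
where the integral is over $m_t$. Let $d^*$ choose a maximizer at each visit. Applying (S2) to $d^*$ gives $V_\tau\le J$.

By backward induction, $e^{-\alpha V_t^+}$ is the minimum of $\int\prod_{u\ge t}\xi_u^{1-\alpha}g_u^\alpha$ over the choices after $t$. These choices are functions of the mediators, and their ranges do not depend on $\bar b_t$. Changing $\bar b_t$ while keeping them fixed changes the integrand by a factor of at most $e^{\alpha L}$. Thus, for fixed $\bar m_{t-1}$, all values of $V_t^+$ and $V_t$ lie in one interval of length $L$.

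**Step 3: change of measure.** Fix a continuation $d$. Superscripts $d$ and $*$ denote evaluation along $d$ and $d^*$. Define
$$x_t^d=\log(\xi_t/g_t^d)+V_{t+1}^d-V_t^{+,d},\qquad r_t=V_t^d-V_t^{+,d},\qquad\eta_t=x_t^d-x_t^*.$$
By Step 2, $0\le r_t\le L$ and $|\eta_t|\le3L$. The definition of $V_t^+$ gives $\int\xi_t\exp(-\alpha x_t^d)=1$ for every $d$. So $\nu_t=\xi_t\exp(-\alpha x_t^*)$ is a conditional density, and $\nu=\prod_t\nu_t$ does not depend on $d$. Telescoping gives
$$\log(\nu/G_d)=V_\tau+(1-\alpha)\sum_tx_t^*+\sum_t\eta_t-\sum_tr_t.\tag{S3}$$

Let $E$ denote expectation under $\nu$, and $E_t$ conditional expectation given $\bar m_{t-1}$. Since $E\exp(\alpha\sum_tx_t^*)=1$,
$$E\sum_tx_t^*\le0,\qquad E\Big(\sum_tx_t^*\Big)_+\le1/\alpha.\tag{S4}$$
Also $E_t\exp(-\alpha\eta_t)=1$ and $\alpha|\eta_t|\le1$. Using $1-u\le e^{-u}\le1-u+u^2$ for $|u|\le1$, we get
$$0\le E_t\eta_t\le\alpha E_t\eta_t^2.\tag{S5}$$
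Put $v=E\sum_t\eta_t^2<\infty$. Taking expectations in (S3), for $d$ and for $d^*$, gives
$$\mathrm{KL}(\nu\|G_d)+E\sum_tr_t\le J+\alpha v,\qquad\mathrm{KL}(\nu\|G_{d^*})\le J.\tag{S6}$$

**Step 4: bounding $v$ by $J$.** Let $\Delta_t=\log(g_t^*/g_t^d)$ and $k_t=\mathrm{KL}(\nu_t\|g_t^d)+\mathrm{KL}(\nu_t\|g_t^*)$. By the chain rule and (S6),
$$E\sum_t(k_t+r_t)\le2J+\alpha v.\tag{S7}$$
The mean $E_t\Delta_t$ is the difference of the two divergences in $k_t$, so $|E_t\Delta_t|\le k_t$.

Next, let $\psi(u)=e^u-1-u$. Then
$$k_t=E_t\big[\psi\{\log(g_t^d/\nu_t)\}+\psi\{\log(g_t^*/\nu_t)\}\big].$$
One of the two arguments has absolute value at least $|\Delta_t|/2$. As $|\Delta_t|\le L$, the bracket is at least $\psi(-|\Delta_t|/2)\ge e^{-L}\Delta_t^2/8$. Together with $r_t^2\le Lr_t$ and (S7), this gives
$$E\sum_t(\Delta_t^2+r_t^2)\le16e^L(J+\alpha v).$$

Now let $R_t=V_t^d-V_t^*$. It is a function of $\bar m_{t-1}$, is bounded by $L$ in absolute value, and satisfies $R_\tau=R_{T+1}=0$. Its increment is
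$$X_t=R_{t+1}-R_t=\eta_t-\Delta_t-r_t.$$
Summing $R_{t+1}^2-R_t^2$ shows that $\sum_tX_t^2=-2\sum_tR_tX_t$. By (S5) and (S7),
$$E\sum_tX_t^2\le2L\,E\sum_t|E_tX_t|\le4L(J+\alpha v).$$
Since $\eta_t^2\le3(X_t^2+\Delta_t^2+r_t^2)$, we conclude that $v\le(c/2)(J+\alpha v)$. Because $\alpha\le1/c$, it follows that $v\le cJ$.

**Step 5: conclusion.** By (S6), $\mathrm{KL}(\nu\|G_d)\le(1+c\alpha)J$ for every $d$, which bounds $I$. The martingale $\sum_t(\eta_t-E_t\eta_t)$ has variance at most $v$. Hence (S3)–(S5) give
$$E\{\log(\nu/G_d)-I\}_+\le1/\alpha+\alpha v+\sqrt v\le2(\alpha v+1/\alpha).$$
Substituting $v\le cI$ completes the proof. ∎

### S1.3 Proof of Theorem 2

In a compatible model, put $\vartheta_y(z)=P(Y^\delta=y\mid Z=z)$. Then
$$\theta-\theta^0_-=\mathbb E\{1(\tau\le T)\vartheta_1(Z)\},\qquad\theta^0_+-\theta=\mathbb E\{1(\tau\le T)\vartheta_0(Z)\}.$$
Given $Z=z$, the variable $U$ determines a continuation $D$, namely $D_t=B_t[\bar m]$. The errors $\zeta_\tau,\dots,\zeta_T$ keep their original distribution and remain independent of $U$. Therefore
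$$\vartheta_y(z)=\mathbb E\Big[\int1\{Y[\bar m]=y\}\,G_D(m)\ \Big|\ Z=z\Big].\tag{S8}$$

By Bayes' rule, conditioning $U$ on $Z=z$ amounts to conditioning on $W=w$ and $\bar A_\tau[\bar m]=\bar a_\tau$, because the mediator factors cancel. So $P(Y[\bar m]=y\mid Z=z)$ equals, almost everywhere, the probability of $y$ given $\bar a_\tau$ under $K(\cdot\mid\bar m)$. It is the same in every compatible model, and it is at least $\kappa$.

**Part (i).** Replacing $G_D$ in (S8) by a fixed density $\nu$ gives an identified quantity. By Pinsker's inequality, the replacement changes (S8) by at most $\{\sup_d\mathrm{KL}(\nu\|G_d)/2\}^{1/2}$. The values of $\vartheta_1(z)$ in two compatible models thus differ by at most $\sqrt{2I(z)}$. This proves the width bound and the sufficiency of $I=0$.

For necessity, draw $\bar b$ uniformly as in Corollary 2. Let $\bar b^+$ and $\bar b^-$ maximize and minimize $G(\bar m\mid\cdot)$ over $\mathcal B(\bar a,\bar m)$. Both choices
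$$\rho_Y(1\mid\bar a,\bar b,\bar m)=Q_Y\pm\kappa\{1(\bar b=\bar b^+)-1(\bar b=\bar b^-)\}$$
are admissible. Their values in (2) agree only if the maximum and minimum coincide almost everywhere. In that case, for almost every $z$, all the $G_d$ coincide and $I(z)=0$.

**Part (ii), lower bound.** For each $z$, put
$$\ell=\lceil c(1+\sqrt I)\rceil,\qquad\alpha=1/(\ell+1),\qquad N=\lceil\ell/\kappa\rceil.$$
Then $c\alpha I\le\sqrt I$ and $2(c\alpha I+1/\alpha)\le4\ell$. Take $\nu$ from Lemma S1. By Markov's inequality, every $d$ satisfies $G_d\ge\nu\,e^{-I-8\ell/\kappa}$ outside a set of $\nu$-probability at most $\kappa/2$.

Draw $m$ from $\nu$, independently of $U$ given $Z=z$. The event $Y[\bar m]=y$ then has probability at least $\kappa$. So in every compatible model (S8) gives
$$\vartheta_y(z)\ge(\kappa/2)\,e^{-I-8\ell/\kappa},$$
which is the required lower bound.

**Part (ii), upper bound.** Fix $y$. Given continuations $d_1,\dots,d_N$, let $\mathcal L(m)$ list the $\ell$ indices with the largest $G_{d_j}(m)$, with ties broken by index. Put
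$$\mathcal E_z=\frac1N\sum_{j=1}^N\int1\{j\notin\mathcal L(m)\}\,G_{d_j}(m).$$

Draw the $d_j$ independently from the minimizer $D$ in (S1). If $j\notin\mathcal L(m)$, then at least $\ell$ other indices $i$ have $G_{d_i}(m)\ge G_{d_j}(m)$. By a union bound and Markov's inequality, this has probability at most $2^N(S_D/G_{d_j}^\alpha)^\ell$ given $d_j$. Since $1-\alpha\ell=\alpha$, the mean of $\mathcal E_z$ is at most
$$2^N\int S_D^{\ell+1}=2^Ne^{-J_\alpha}.$$
Some fixed choice therefore satisfies $\mathcal E_z\le2^Ne^{-J_\alpha}$.

The choice can be made measurably in $z$ at the cost of a factor of two. Consider the countably many continuations $d_t=\delta_t\{1(\bar m_{t-1}\in F_t),\bar m_{t-1}\}$, with each $F_t$ in a countable algebra generating the Borel sets. For every $z$ they approximate every continuation in measure. By the law of large numbers, their finite rational mixtures approximate every $\lambda$ in $L^2$. Hence $J_\alpha(z)$ is measurable, and so is $I(z)=\lim_{\alpha\downarrow0}J_\alpha(z)$. For each $z$, select the first $N$-tuple from this family with
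$$\mathcal E_z\le2^{N+1}e^{-J_\alpha}\le2^{N+1}e^{-(1-c\alpha)I}.\tag{S9}$$

Now define a coupling along each $\bar m$. Draw $\bar a$ from the $\pi_t$. If there is no override, set $\bar b=\bar a$ and draw the outcome from $p(\cdot\mid\bar a,\bar m)$. Otherwise, at the first override draw a class $H$ uniformly from $\{1,\dots,N\}$, independently of the later $a_t$, and let $\bar b$ follow $d_H$. Assign the outcome $y$ with probability
$$1\{H\notin\mathcal L(m)\}\,\frac{p(y\mid\bar a,\bar m)}{1-\ell/N}.\tag{S10}$$
This is at most one because $\ell/N\le\kappa$. Its average over $H$ is $p(y\mid\bar a,\bar m)$. The coupling is therefore admissible, and Theorem 1 supplies a compatible model.

In that model, the outcome $y$ occurs after an override only if $H\notin\mathcal L(m)$. Hence
$$\vartheta_y(z)\le\mathcal E_z\le2^{N+1}e^{-I+\sqrt I}.$$
Since $N$ is at most a constant multiple of $1+\sqrt I$, the proof is complete. ∎

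### S1.4 Proofs of the propositions

*Proof of Proposition 1.* (i) Given $\nu$, let $d_t$ successively maximize $\mathrm{KL}(\nu_t\|g_t)$ over $\mathcal B_t$. At a free visit this maximum is at least
$$\tfrac12\{\mathrm{KL}(\nu_t\|g_t^0)+\mathrm{KL}(\nu_t\|g_t^1)\}\ge-\log\int(g_t^0g_t^1)^{1/2}\ge h.$$
The chain rule gives $\mathrm{KL}(\nu\|G_d)\ge hk$.

(ii) Let $s_t$ be the smallest minimizer, and put $\nu_t^*=(g_t^0)^{1-s_t}(g_t^1)^{s_t}\phi_{t+1}/\phi_t$. For every $d$,
$$\log(\nu^*/G_d)=-\log\phi_\tau+\sum_t(s_t-d_t)\log(g_t^1/g_t^0).$$
By the first-order condition for $s_t$, each summand has nonpositive conditional mean under $\nu^*$. Hence $I\le-\log\phi_\tau$.

Conversely, let $D_t$ be Bernoulli$(s_t)$, independently across visits along each mediator path. For every $\nu$,
$$\mathbb E\,\mathrm{KL}(\nu\|G_D)=\mathrm{KL}(\nu\|\nu^*)-\log\phi_\tau\ge-\log\phi_\tau.\qquad∎$$

*Proof of Proposition 2.* (i) Use (S9) with the fixed value $\ell=\lceil c/\epsilon\rceil$, and with $\alpha$ and $N$ defined from $\ell$ as before. Take as the new confounder $U^*$, the natural first exposure, and an independent uniform class $H$. It has at most $2Nk$ values.

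Keep the original equations for later exposures when the first exposure received equals the natural one, and follow $d_H$ otherwise. For subjects whose natural first exposure is zero, generate the outcome by (S10), with $P(Y=y\mid U^*,\bar m)$ in place of $p(y\mid\bar a,\bar m)$. Leave the other outcomes unchanged. Without intervention, averaging over $H$ recovers the original model. Under $\delta$ we again have $\vartheta_y(z)\le\mathcal E_z$, and $c\alpha\le\epsilon$.

(ii) Fix the $g_t$ and the distribution of $W$. The attainable pairs $(K,\theta)$ form a finite-dimensional convex set $\mathcal S$. The models with strictly positive latent propensities give a convex subset. This subset is dense, because each exposure can be flipped independently with a small probability. It therefore contains the relative interior of $\mathcal S$.

Our $K$ is strictly positive, so by Corollary 1 it lies in the relative interior of the projection of $\mathcal S$. The fibre over $K$ thus meets the relative interior of $\mathcal S$, and its intersection with that relative interior is dense in the fibre. ∎

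### S1.5 The example

Let $\nu$ draw $m_0$ from $g_0(\cdot\mid1)$ and $m_1,\dots,m_T$ as fair coins. For any continuation $d$, let $S=\sum_{t=1}^T1(m_t=d_t)$. Under $\nu$ this count is Binomial$(T,1/2)$, and
$$G_d/\nu=(2p)^S(2-2p)^{T-S}=e^{-I}\{p/(1-p)\}^{S-T/2},$$
where the value of $I$ comes from Proposition 1(ii).

Draw $U$ given $A_0=0$, and independently draw $m$ from $\nu$. The event $Y[\bar m]=1$ then has probability $q$. By (S8) and the Neyman–Pearson lemma, $\vartheta_1\le\beta_T(q)$.

For equality, among subjects with $a_0=0$ let $b_1,\dots,b_T$ be independent fair coins, and let the outcome indicate rejection by the Neyman–Pearson test based on $S$. This coupling is admissible, because $S$ is Binomial$(T,1/2)$ for each fixed $(\bar a,\bar m)$. The same argument applied to $1-Y$ gives the lower bound. Since $\theta=q/2+\vartheta_1/2$, this proves (4).

Finally, $\theta^0_+-\theta_+$ is half the $\nu$-mean of the likelihood ratio times the indicator that the test accepts. By the central limit theorem, the test threshold is $T/2+\Phi^{-1}(1-q)\sqrt T/2+o(\sqrt T)$. The likelihood ratio increases in $S$, and the value of $S$ just below the threshold has probability of order $T^{-1/2}$. The logarithm of the mean is therefore the log-likelihood ratio at the threshold, up to $O(\log T)$. This gives (5). ∎
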